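# A GENERIC TURNPIKE THEOREM FOR HYPERBOLIC BILEVEL DYNAMIC OPTIMIZATION PROBLEMS WITH A PATIENT LEADER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinite-horizon bilevel problem in which the leader fixes a vector of constant instruments, the follower solves a possibly nonconvex optimal control problem, and each player has his own discount rate. We consider interior local solutions whose trajectory stays in a compact part of a region of smooth feedback, is hyperbolic, and satisfies a rank condition. For almost every member of a family of smooth perturbations of the leader's cost, we prove the following. If the unstable directions expand faster than the leader discounts, then the trajectory converges to a periodic orbit, even when the follower's dynamics are chaotic. Conversely, a limit cycle of such a solution has no Floquet exponent with real part strictly between zero and the leader's discount rate. Under the rate condition, the multiplier rule loses one equation for each unstable direction, and convergence to a cycle supplies the missing equations.

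**Key words.** bilevel dynamic optimization, necessary conditions, turnpike, principal-agent problem, hyperbolic trajectory, prevalence

## 1. Introduction

A leader announces a vector $z\in Z\subset\mathbb R^n$, which then remains fixed forever. A follower with discount rate $\delta>0$ responds by solving

$$
P_2(z)\qquad \min\int_0^\infty e^{-\delta t}G(x(t),z,u(t))\,dt
$$
$$
\text{s.t. }\ \dot x(t)=\phi(x(t),z,u(t)),\quad u(t)\in U\ \text{ a.e.},\quad x(0)=x_0\in\mathbb R^d .
$$

The leader has discount rate $\rho>0$, and his problem is

$$
P_1\qquad \min J_1(z,u)=\int_0^\infty e^{-\rho t}\big[F(x(t),z,u(t))+\psi_\omega(x(t))\big]dt+\langle c,z\rangle
$$

over $z\in Z$ and the optimal pairs $(x,u)$ of $P_2(z)$. The function $\psi_\omega$ and the vector $c$ are perturbations, specified below.

The finite-horizon problem was studied by Ye [22], who derived necessary conditions from the follower's value function. Her application is the fishery model of Clarke and Munro [5], in which $z$ consists of taxes on catch and effort. There the stock moves toward a steady state, and the taxes are found by analyzing that state. Clarke and Munro [6] also treated the fishery when the two parties discount differently.

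This method depends on the follower having a turnpike. Classical turnpike theorems provide one under concavity and weak discounting [20]. An impatient follower, however, can have essentially arbitrary smooth optimal dynamics, even in a concave model [4], [21]. Later work includes necessary conditions under partial calmness [23], [13] and the design of fixed incentives for linear-quadratic systems [15]. We know of no turnpike theorem for $P_1$ that allows the follower to be chaotic.

Our purpose is to show that the leader's optimization creates a turnpike. Suppose that the response to a locally optimal $z$ is hyperbolic, that its $k$ unstable directions expand at a rate greater than $\rho$, and that the instruments act on all of these directions. For almost every $(\omega,c)$, the response then converges to a cycle (Theorem 4.1). The cycle is unstable if $k\ge1$, and it is reached by the choice of a constant, without the feedback corrections used in the control of chaos [19]. In the example of §5, almost every tax produces a trajectory that fills a chaotic attractor, while every locally optimal tax produces a limit cycle.

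The closest results belong to ergodic optimization, where a long-run average is minimized over invariant measures. Hunt and Ott [11] conjectured that the optimum is typically periodic. This was proved for generic Lipschitz costs over expanding maps by Contreras [7], for generic Hölder costs over Axiom A flows by Huang, Lian, Ma, Xu, and Zhang [10], and for typical smooth costs over analytic expanding circle maps by Gao, Shen, and Zhang [9]. Lopes and Oliveira [14] studied discounted sums along backward orbits of circle maps. These results do not apply to $P_1$, since a discounted optimum need not minimize the long-run average and the decision $z$ changes the dynamics. Our theorem holds in every dimension and permits $C^\infty$ perturbations.

Several ideas in the proof have precedents. Proving zero entropy first and periodicity second follows Morris [17], Contreras [7], and [9]. Lemma 3.5 is a quantitative form of a convexity argument of Bernard and Contreras [1]. The count of itineraries resembles one used for piecewise contractions [18]. Random series were used in ergodic optimization by Bochi and Zhang [3].

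We make the following assumptions.

**(A1)** $Z$ is open and $U$ is a compact subset of a Euclidean space. The functions $\phi,F,G$ are bounded and continuous, and $\phi$ is Lipschitz in $x$.

**(A2)** $P_2(z)$ has a solution for every $z\in Z$.

**(A3)** There are an open set $\mathcal O\subset\mathbb R^d\times Z$ and a map $\upsilon:\mathcal O\to U$ such that every optimal pair of $P_2(z)$ satisfies $u(t)=\upsilon(x(t),z)$ for almost all $t$ with $(x(t),z)\in\mathcal O$. The functions
$$b(x,z)=\phi(x,z,\upsilon(x,z)),\qquad f(x,z)=F(x,z,\upsilon(x,z))$$
are $C^3$ on $\mathcal O$.

**(A4)** $\psi_\omega=\sum_{i\ge1}\omega_i\psi_i$ with $\omega\in[-1,1]^{\mathbb N}$. Here $\sum_i\|\psi_i\|_{C^3(\mathbb R^d)}<\infty$, and the span of the $\psi_i$ is dense in $C^1$ on every closed ball.

By dynamic programming, (A3) holds for smooth data on any open set where the follower's value function is smooth and the minimum defining his Hamiltonian is attained at a unique, smoothly varying control. Outside $\mathcal O$, the value function may have kinks and the response need not be unique.

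"Almost every" refers to independent uniform $\omega_i$ and to Lebesgue measure for $c\in\mathbb R^n$. The $\psi_i$ may be arbitrarily small multiples of sines and cosines with rational frequencies. Since $F$ is arbitrary, this is a notion of prevalence [12].

A pair $(z,u)$ with $u$ optimal for $P_2(z)$ is a *strategy*. It is *locally optimal* if, for every $z'$ near $z$, some strategy $(z',u')$ satisfies $J_1(z',u')\ge J_1(z,u)$. This includes local solutions under any rule for breaking the follower's ties. Hyperbolicity and the rank condition are qualifications on the strategy under examination, and we do not claim that they hold generically.

In §2 we collect the facts needed about hyperbolic trajectories. In §3 we prove periodicity when $n=k$. The necessary conditions for $P_1$ are derived in §4. In §5 we discuss convex followers and give an example.

## 2. Background on hyperbolic trajectories

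In this section and the next, $b$ and $f$ are defined on $\mathbb R^d\times\mathbb R^n$, are $C^3$, and are bounded together with these derivatives. Lemma 4.2 will reduce $P_1$ to this case.

A *$z$-orbit* is a solution on $\mathbb R$ of $\dot x=b(x,z)$. The one with $x(0)=x_0$ is denoted by $x_z$. A *limit orbit* of $x_z$ is a locally uniform limit of $x_z(T_j+\cdot)$ with $T_j\to\infty$. We say that $x_z$ *converges to a cycle* if $x_z(t)-o(t)\to0$ exponentially for some nonconstant periodic $z$-orbit $o$. For a $z$-orbit $x$, put
$$W(x)=\{z\text{-orbits }y:\ |y(t)-x(t)|\to0\text{ as }t\to-\infty\}.$$
Along $x$, write $A(t)=b_x(x(t),z)$ and $B(t)=b_z(x(t),z)$, and let $Y(t,s)$ be the transition matrix of $\dot\xi=A\xi$.

**DEFINITION 2.1.** An orbit $x$, bounded on an interval $I$, is *hyperbolic on $I$ with index $k$ and expansion rate $\lambda>0$* if there are constants $K\ge1$, $0<\mu\le\lambda$ and complementary projections $P^s(t),P^c(t),P^u(t)$, invariant under $Y$, such that
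$$\operatorname{rank}P^u(t)=k,\quad \operatorname{range}P^c(t)=\mathbb R\dot x(t),\quad |\dot x(t)|\ge 1/K,\quad |P^c(t)|\le K,$$
$$|Y(t,s)P^s(s)|\le Ke^{-\mu(t-s)},\qquad |Y(s,t)P^u(t)|\le Ke^{-\lambda(t-s)}\qquad(s\le t\text{ in }I).$$
The parameter $z$ is *regular* if $x_z$ is hyperbolic on $[0,\infty)$ and the matrix
$$R=\int_0^\infty Y(0,t)P^u(t)B(t)\,dt$$
has rank $k$.

The rank condition requires $n\ge k$. By compactness of the set of projections, the limit orbits of a hyperbolic $x_z$ are hyperbolic on $\mathbb R$ with the same constants. In this section, $C$ and the meanings of "small" and "large" depend only on $b,K,\mu,\lambda$, except in Proposition 2.2(c), where they may also depend on $z$.

We use moving coordinates along a hyperbolic $z$-orbit $x$. Write $P^c(t)v=\langle\ell(t),v\rangle\dot x(t)$, so that $\dot\ell=-A^\top\ell$. Let $y$ be a $(z+\zeta)$-orbit. Suppose that $\zeta$ and $y(\beta(t))-x(t)$ are small for a continuous function $\beta$, usually $\beta(t)=t$. The equation $\langle\ell(t),y(\alpha)-x(t)\rangle=0$ then has a unique solution $\alpha(t)$ within a fixed distance of $\beta(t)$, and
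$$|\alpha(t)-\beta(t)|\le C|y(\beta(t))-x(t)|.$$
Set $w(t)=y(\alpha(t))-x(t)$. Differentiation gives
$$\dot\alpha=\frac{1+\langle\ell,Aw\rangle}{\langle\ell,b(x+w,z+\zeta)\rangle}=1+O(|w|+|\zeta|)$$
and
$$\dot w=Aw+(I-P^c)B\zeta+N(t,w,\zeta),\qquad P^cw=0. \tag{1}$$
Here $P^cN=0$, the function $N$ vanishes to second order at $(w,\zeta)=0$, and its derivatives in $(w,\zeta)$ up to order three are bounded. Conversely, each small solution of (1) describes a $(z+\zeta)$-orbit, with $\alpha$ determined up to an additive constant.

With $g=Bw_0+N$, where $w_0:=\zeta$, variation of constants on $[t_0,t_1]$ gives
$$
\begin{aligned}
w(t)={}&Y(t,t_0)P^sw(t_0)+Y(t,t_1)P^uw(t_1)\\
&+\int_{t_0}^tY(t,s)P^sg\,ds-\int_t^{t_1}Y(t,s)P^ug\,ds .
\end{aligned}\tag{2}
$$
The difference $v=w-\tilde w$ of two small solutions, with parameters $\zeta$ and $\tilde\zeta$, satisfies
$$|v(t)|\le C\big[e^{-\mu(t-t_0)/2}|P^sv(t_0)|+e^{-\mu(t_1-t)/2}|P^uv(t_1)|+|\zeta-\tilde\zeta|\big].\tag{3}$$
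To see this, subtract the formulas (2) and use the supremum norm weighted by the bracket in (3). The terms containing $N$ are absorbed because $N$ has a small Lipschitz constant.

**PROPOSITION 2.2.** *There is $r_1>0$ with the following properties.*

(a) *Let the $z$-orbit $x$ be hyperbolic on $\mathbb R$. For each small $a\in\operatorname{range}P^u(0)$ there is $y_a\in W(x)$, different from $x$ if $a\ne0$, with*
$$|y_a(t)-x(t)|\le C|a|e^{\lambda t}\qquad(t\le0).$$
*Let $y$ be a $z'$-orbit with $|z'-z|\le r_1$ and $|y-x|\le r_1$ on $[-L,0]$, where $L\le\infty$. Then there are $a$ and $s$ such that*
$$|a|+|s|\le C|y(0)-x(0)|,\qquad |y(0)-y_a(s)|\le C(e^{-\mu L/2}+|z'-z|).$$
*If $L=\infty$ and $y\in W(x)$, then $y=y_a$.*

(b) *Let $z$ be regular, with $n=k$ and $|R^{-1}|\le K$. For large $T$ and small $a\in\operatorname{range}P^u(T)$, equation (1) along $x_z$ has exactly one small solution $(w,\zeta)$ on $[0,T]$ with $w(0)=0$ and $P^uw(T)=a$. Taking $\alpha(0)=0$, one has*
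$$|\zeta|\le C|a|e^{-\lambda T},\qquad |w(t)|+|\alpha(t)-t|\le C|a|e^{-\lambda(T-t)}.\tag{4}$$
*In particular, if $|z'-z|\le r_1$ and $|x_{z'}-x_z|\le r_1$ on $[0,T]$, then $|z'-z|\le Ce^{-\lambda T}$.*

(c) *Let $z$ be regular. The nearby points $z+\zeta$ for which (1) has a small solution on $[0,\infty)$ with $w(0)=0$ form a $C^2$ manifold $M(z)$, whose tangent space at $z$ is $\ker R$. On $M(z)$, the solution $w$ is a $C^2$ function of $\zeta$ in the supremum norm.*

*Proof.* (a) In (2), take $\zeta=0$, $t_0=-\infty$, $t_1=0$, and $P^uw(0)=a$, and omit the first term. The right side is a contraction on a small ball in the supremum norm. Since $|N|\le C|w|^2$, it preserves the set $\{|w(t)|\le2K|a|e^{\lambda t}\}$. Its fixed point $w_a$ defines $y_a$, with the normalization $\alpha(t)-t\to0$ as $t\to-\infty$. If $y_a=x$, local uniqueness gives $\alpha(t)=t$, and so $a=0$.

Given $y$, let $w$ be its coordinate and put $a=P^uw(0)$. Inequality (3) for $w-w_a$ gives the stated estimates, with $s$ the difference of the two time changes at $0$. We take $r_1$ so small that
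$$|x(t+s)-x(t+s')|\ge|s-s'|/(2K)\qquad(|s|,|s'|\le Cr_1).\tag{5}$$
If $L=\infty$ and $y\in W(x)$, then $y=y_a(s+\cdot)$, and (5) forces $s=0$.

(b) The condition $P^uw(0)=0$ reads
$$R_T\zeta=Y(0,T)a-\int_0^TY(0,s)P^uN\,ds,\qquad R_T=\int_0^TY(0,s)P^uB\,ds .$$
For large $T$ we have $|R_T^{-1}|\le2K$. Solve for $\zeta$ and substitute the result into the term $B\zeta$ of (2), with $P^sw(0)=0$. This defines a map on pairs $(w,\zeta)$ that depends on its argument only through $N$. It is therefore a contraction on a small ball in the supremum norm.

Suppose that $|w(t)|\le\eta e^{-\lambda(T-t)}$ and $|\zeta|\le\eta e^{-\lambda T}$. Then $|N|\le C\eta^2e^{-2\lambda(T-t)}$, so the image satisfies the same bounds with $C(|a|+\eta^2)$ in place of $\eta$. Taking $\eta=2C|a|$ and integrating $\dot\alpha-1$ proves (4). The last assertion follows from uniqueness.

(c) Take $t_0=0$ and $t_1=\infty$ in (2), and omit the first two terms. The implicit function theorem gives a $C^2$ solution $w(\zeta)$. The remaining condition $P^uw(0)=0$ has derivative $-R$ at $\zeta=0$, and $R$ maps onto $\operatorname{range}P^u(0)$. ∎

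**LEMMA 2.3.** *If $x_z$ is hyperbolic on $[0,\infty)$ and does not converge to a cycle, then it has distinct limit orbits $x,y$ with $y\in W(x)$.*

*Proof.* Choose $t_j\to\infty$ and $t_j'\ge t_j+1$ with $x_z(t_j')-x_z(t_j)\to0$. Express the later part of $x_z$ in the coordinates along the earlier part:
$$x_z(\alpha_j(t))=x_z(t)+w_j(t),\qquad \alpha_j(t_j)-t_j'\to0,\quad w_j(t_j)\to0 .$$
By local uniqueness, $\alpha_j(t)-t$ cannot enter a fixed punctured neighborhood of $0$. For large $j$ it therefore stays above a positive constant as long as $w_j$ is small. Fix a small $r>0$.

Suppose that $|w_j|\le r$ on $[t_j,\infty)$ for some large $j$. By (3), $w_j$ decays exponentially. Hence $\alpha_j(t)-t$ converges exponentially to some $S>0$, and $x_z(t+S)-x_z(t)\to0$ exponentially. The translates $x_z(iS+\cdot)$ then converge to a periodic orbit, and $x_z$ converges to a cycle, contrary to assumption.

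Thus there is a first $T_j>t_j$ with $|w_j(T_j)|=r$, and Gronwall's lemma gives $T_j-t_j\to\infty$. Translate by $T_j$ and pass to a subsequence. We obtain a limit orbit $x$ and a solution of (1) along it with $|w|\le r=|w(0)|$ on $(-\infty,0]$. Hence $w=w_a$ with $a\neq0$. The orbit $y_a$ passes through $\lim x_z(\alpha_j(T_j))$, so it is also a limit orbit. ∎

## 3. Periodicity when the number of instruments equals the index

Write $f_\omega(x,z)=f(x,z)+\psi_\omega(x)$ and
$$J_{\omega,c}(z)=\int_0^\infty e^{-\rho t}f_\omega(x_z(t),z)\,dt+\langle c,z\rangle .$$

**THEOREM 3.1.** *For almost every $\omega$, the following holds for all $c$. If $z$ is a regular local minimizer of $J_{\omega,c}$ with index $k=n$ and expansion rate greater than $\rho$, then $x_z$ converges to a cycle.*

It suffices to prove this for each integer $K$, with $\mu=1/K$ and $\lambda=\rho+1/K$. Let $Z_K$ be the set of regular $z$ of index $n$ with these constants such that $|z|$, $\sup_{t\ge0}|x_z(t)|$, and $|R^{-1}|$ are at most $K$.

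Let $\mathcal H$ be the set of pairs $(z,x)$ such that $|z|\le K$, $\sup|x|\le K$, and $x$ is a $z$-orbit that is hyperbolic on $\mathbb R$ with the same index and constants. Identifying $(z,x)$ with $(z,x(0))$ makes $\mathcal H$ a compact invariant subset of $\mathbb R^{n+d}$. We often omit $z$ from the notation. Constants may now also depend on $\rho$, $f$, and the $\psi_i$.

For $x\in\mathcal H$, $y\in W(x)$, and a function $g$ of finite $C^1$ norm, put
$$\Delta_g(y,x)=\int_{-\infty}^\infty e^{-\rho t}\big[g(y(t),z)-g(x(t),z)\big]dt .$$
The integral converges by Proposition 2.2(a), because $\lambda>\rho$. A common time shift of $x$ and $y$ multiplies it by a positive constant.

Call $x\in\mathcal H$ a *ground state* if $\Delta_{f_\omega}(y,x)\ge0$ for all $y\in W(x)$. It is enough to test the orbits $y_a$ with $a$ small, for all time shifts of $x$. The ground states form an invariant set $\mathcal G(\omega)$. If $x$ and $y\in W(x)$ are both ground states, then $\Delta_{f_\omega}(y,x)=0$.

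The proof of the theorem rests on four lemmas.

**LEMMA 3.2.** *If $z\in Z_K$ is a local minimizer of $J_{\omega,c}$, then every limit orbit of $x_z$ is a ground state.*

*Proof.* Let $x_z(T_j+\cdot)\to x$, with the projections converging as well. Fix a small $a$ in the unstable space of $x$ at time $0$. Apply Proposition 2.2(b) with $T=T_j$ and terminal value $P^u(T_j)a$, and let $z_j$ be the resulting parameter.

By (4), the translated coordinates have a subsequence converging to a small solution of (1) along $x$ on $(-\infty,0]$, with $\zeta=0$ and $P^uw(0)=a$. This solution is $w_a$. The translated time changes converge by dominated convergence, so $x_{z_j}(T_j+\cdot)\to y_a$. For large $j$,
$$
\begin{aligned}
0&\le e^{\rho T_j}\big[J_{\omega,c}(z_j)-J_{\omega,c}(z)\big]\\
&=\int_{-T_j}^\infty e^{-\rho t}\big[f_\omega(x_{z_j}(T_j+t),z_j)-f_\omega(x_z(T_j+t),z)\big]dt+O(e^{(\rho-\lambda)T_j}).
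\end{aligned}
$$
By (4), the integrand is bounded by $Ce^{(\lambda-\rho)t}$ for $t\le0$. It is bounded by $Ce^{-\rho t}$ for $t\ge0$. Passing to the limit gives $\Delta_{f_\omega}(y_a,x)\ge0$. Since every time shift of $x$ is a limit orbit, $x$ is a ground state. ∎

Fix $r_2>0$ so small that the orbits in $D(x)=\{y_a:|a|\le r_2\}$ stay within $r_1/2$ of $x$ for $t\le0$. Then fix $0<r\le r_1/2$ with $2Cr\le r_2$, where $C$ is the constant of Proposition 2.2(a). Call $(z,x),(z',x')\in\mathcal H$ *$L$-close* if
$$|z-z'|\le e^{-\mu L/2},\qquad |x-x'|\le r\ \text{ on }[-L,0].$$

**LEMMA 3.3.** *There is $\kappa>0$ with the following property. If $x,x'$ are $L$-close and $L$ is large, then there are $\hat y=y_a\in D(x)$, with $|a|\le C|x'(0)-x(0)|$, and $s_0$, with $|s_0|\le C$, for which the relation*
$$\big|\Delta_g(y,x)-\Delta_g(\hat y,x)-e^{-\rho s_0}\Delta_g(y',x')\big|\le Ce^{-\kappa L}\|g\|_{C^1}\quad\text{for all }g\tag{6}$$
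*can be satisfied in both of the following ways:*

(i) *for every $y\in D(x)$, by some $y'\in W(x')$;*

(ii) *for every $y'\in W(x')$ with $|y'-x'|\le r$ on $(-\infty,0]$, by some $y\in D(x)$.*

*Proof.* Let $\Lambda\ge1$ be a Lipschitz constant of $b$, and put $\varepsilon=e^{-\mu L/2}$. Apply Proposition 2.2(a) along $x'$ in case (i) and along $x$ in case (ii). Together with Gronwall's lemma, it supplies the other orbit and a number $s$ with $|s|\le Cr_1$ such that
$$|y(t+s)-y'(t)|\le C\varepsilon e^{\Lambda|t|}.$$
In both cases, $|y-x|$ and $|y'-x'|$ are at most $Ce^{\lambda t}$ for $t\le0$. Let $(\hat y,s_0)$ be the pair obtained in case (ii) from $y'=x'$.

Put $S=\mu L/(4\Lambda+4\rho)$ and $\varepsilon_1=e^{-\lambda S}+\varepsilon e^{\Lambda S}$. Both $x(s-S)$ and $x(s_0-S)$ lie within $C\varepsilon_1$ of $x'(-S)$. By (5), $|s-s_0|\le C\varepsilon_1$. Consequently,
$$|y(t+s_0)-y'(t)|+|\hat y(t+s_0)-x'(t)|\le C\varepsilon_1\qquad(|t|\le S).$$
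Shift the integration variable by $s_0$ in the first two terms of (6). Up to the factor $C\|g\|_{C^1}$, the intervals $(-\infty,-S)$, $[-S,S]$, and $(S,\infty)$ contribute at most
$$e^{-(\lambda-\rho)S},\qquad e^{\rho S}\varepsilon_1=e^{-(\lambda-\rho)S}+e^{-\mu L/4},\qquad e^{-\rho S},$$
respectively. Each of these decays exponentially in $L$. ∎

We say that $x$ has a *periodic past* if $x\in W(o)$ for a periodic orbit $o$. This holds whenever $x(S+\cdot)\in W(x)$ for some $S\ne0$. Indeed, the convergence is then exponential, so $x(\cdot-j|S|)$ converges to such an orbit $o$.

**LEMMA 3.4.** *Suppose that $x\in\mathcal H$ does not have a periodic past, and let $y^1,\dots,y^m$ be distinct elements of $W(x)\setminus\{x\}$. Then the functionals $\psi\mapsto\Delta_\psi(y^l,x)$, acting on functions of the state alone, are linearly independent.*

*Proof.* Suppose that $\sum_l\gamma_l\Delta_\psi(y^l,x)=0$ for all $\psi$. Let $\Phi_s$ be the flow of $b(\cdot,z)$. Choose a smooth $h:\mathbb R^d\to[0,1]$ that vanishes near $0$ and equals $1$ outside the ball of radius $r_1/2$. Define
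$$\chi_L(\xi)=\exp\Big(-\int_{-L}^0h(\Phi_s\xi-x(s))\,ds\Big),\qquad \chi=\lim_{L\to\infty}\chi_L .$$
For $t\le0$, uniformly in $L$,
$$|\chi_L(y^l(t))-\chi_L(x(t))|\le C\int_{-\infty}^t|y^l-x|\,ds=O(e^{\lambda t}).$$
Apply the assumed relation to $\psi\chi_L$ and use dominated convergence. With $y^0=x$ and $\gamma_0=-\sum_{l\ge1}\gamma_l$, we obtain
$$\int_{-\infty}^\infty e^{-\rho t}\sum_{l=0}^m\gamma_l\,\psi(y^l(t))\,\chi(y^l(t))\,dt=0.\tag{7}$$

Suppose that $\chi(y^l(t))>0$. Since orbits are Lipschitz, $|y^l(t+s)-x(s)|\le r_1$ for all sufficiently negative $s$. Proposition 2.2(a), applied after a time shift with $L=\infty$, gives $|s_1|\le C$ with $y^l(t-s_1+\cdot)\in W(x)$. Then $x(t-s_1+\cdot)\in W(x)$, which forces $t=s_1$. Thus only $|t|\le C$ contributes to (7). On the other hand, $\chi(y^l(t))>0$ for all small $|t|$.

No $y^l$ is a time shift of another, since $x$ has no periodic past. The compact arcs $y^l([-C,C])$ are therefore disjoint. Taking $\psi$ equal to $1$ on one arc and $0$ on the others gives $\gamma_l=0$. ∎

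Say that a set $\mathcal X\subset\mathcal H$ has *growth at most $h$* if, for large integers $L$, there are $O(e^{hL})$ elements of $\mathcal H$ such that every element of $\mathcal X$ is $L$-close to one of them.

**LEMMA 3.5.** *Let $\mathcal X\subset\mathcal H$ be an invariant set, independent of $\omega$, with growth at most $h<m\kappa$. For almost every $\omega$, there are no ground states $x'\in\mathcal X$ and $y^1,\dots,y^m\in W(x')$ for which the functionals $\psi\mapsto\Delta_\psi(y^l,x')$ are linearly independent.*

*Proof.* We first record a convexity estimate. Let $g:D\to\mathbb R$ and $\Psi:D\to\mathbb R^m$ be bounded functions on a set $D$, with $|\Psi|\le C_0$. Let $E$ consist of those $\theta\in\mathbb R^m$ for which $g+\langle\theta,\Psi\rangle$ has $m+1$ $\varepsilon$-minimizers whose images under $\Psi$ span a simplex of volume at least $\eta$. We claim that the outer measure of $E$ satisfies
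$$|E|\le C(m,C_0,\eta)\,\varepsilon^m.\tag{8}$$

The simplex associated with $\theta\in E$ contains a ball with center $e_\theta$ and radius $\sigma=\sigma(m,C_0,\eta)>0$. Hence the function $v(\theta)=\inf_D(g+\langle\theta,\Psi\rangle)$ satisfies
$$v(\theta')\le v(\theta)+\varepsilon+\langle\theta'-\theta,e_\theta\rangle-\sigma|\theta'-\theta| .$$
If $\theta,\theta'\in E$ and $|e_\theta-e_{\theta'}|\le\sigma$, adding this inequality to the one with $\theta,\theta'$ exchanged gives $|\theta-\theta'|\le2\varepsilon/\sigma$. Since the centers are bounded, $E$ is covered by a bounded number of balls of radius $2\varepsilon/\sigma$. This proves (8).

Now suppose that ground states as in the statement exist. After a time shift, $|y^l-x'|\le r$ on $(-\infty,0]$. All these orbits lie in the ball of radius $K$, so (A4) supplies indices $i_1,\dots,i_m$ with
$$\det\big(\Delta_{\psi_{i_j}}(y^l,x')\big)_{j,l}\ne0.$$
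By countability, we may fix the indices and a positive lower bound for the absolute value of this determinant.

Let $x$ be one of the $O(e^{hL})$ reference elements that is $L$-close to $x'$. By Lemma 3.3(i), $\hat y$ minimizes $\Delta_{f_\omega}(\cdot,x)$ over $D(x)$ to within $Ce^{-\kappa L}$. By (ii), so do the $m$ orbits associated with the $y^l$. For large $L$, (6) also shows that the images of these $m+1$ orbits under the uniformly bounded map
$$\Psi=\big(\Delta_{\psi_{i_j}}(\cdot,x)\big)_{j\le m}$$
span a simplex whose volume is bounded below.

For fixed $x$, the existence of such $m+1$ orbits, written with strict inequalities, is an open condition on $\omega$. Apply (8) to $\theta=(\omega_{i_1},\dots,\omega_{i_m})$ with the other coordinates fixed. By Fubini's theorem, the condition has probability $O(e^{-m\kappa L})$, uniformly in $x$. Summing over the reference elements gives $O(e^{(h-m\kappa)L})$, which tends to $0$. ∎

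*Proof of Theorem 3.1.*

*Step 1. The map $\omega\mapsto\mathcal G(\omega)$ has closed graph.* Let $\omega^j\to\omega$ in the product topology, and let $x^j\in\mathcal G(\omega^j)$ converge to $x$. For fixed $L$ and large $j$, the elements $x$ and $x^j$ are $L$-close. For $y\in D(x)$, Lemma 3.3(i) gives
$$\Delta_{f_{\omega^j}}(y,x)\ge\Delta_{f_{\omega^j}}(y_{a_j},x)-Ce^{-\kappa L},\qquad a_j\to0 .$$
Letting $j\to\infty$ and then $L\to\infty$ yields $\Delta_{f_\omega}(y,x)\ge0$. The same applies to the time shifts of $x$, so $x\in\mathcal G(\omega)$.

*Step 2. For almost every $\omega$, the flow on $\mathcal G(\omega)$ has zero topological entropy.* By Gronwall's lemma, $\mathcal H$ has growth at most $(n+d)(\Lambda+\mu)$. Choose $m$ so that $m\kappa$ exceeds this number. Take $\omega$ outside the null set of Lemma 3.5 for $\mathcal X=\mathcal H$.

We use the following theorem of Blanchard, Host, and Ruette [2]. If a homeomorphism $T$ of a compact metric space has an ergodic invariant probability measure of positive entropy, then for almost every $\xi$ there are uncountably many $\xi'$ with $\operatorname{dist}(T^j\xi,T^j\xi')\to0$ as $j\to\infty$.

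Let $T$ be the time $-1$ map on $\mathcal G(\omega)$. If its entropy were positive, the variational principle would provide such a measure. There would then be a ground state $x$, generic for the measure, such that $W(x)$ contains uncountably many ground states. This $x$ has no periodic past, since otherwise the measure would be carried by a cycle and have zero entropy. Lemma 3.4 now contradicts the choice of $\omega$.

*Step 3. Locally in $\omega$, the relevant orbits lie in sets of small growth.* Fix $\bar\omega$ for which the entropy is zero, and let $0<2\eta<\kappa$. There are an integer $H$ and at most $e^{\eta H}$ pairs $(z^i,x^i)$ such that the open sets
$$O_i=\{(z,x):\ |z-z^i|<r/2,\ \ |x-x^i|<r/2\text{ on }[0,H]\}$$
cover $\mathcal G(\bar\omega)$. By Step 1, their union $O$ contains $\mathcal G(\omega)$ for all $\omega$ in a neighborhood $\mathcal V$ of $\bar\omega$. For integers $q\ge1$, define
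$$Z_{K,q}=\{z\in Z_K:\ (z,x_z(t+\cdot))\in O\text{ for all }t\ge q\},$$
$$\mathcal X_q=\{(z,x)\in\mathcal H:\ z\in Z_{K,q},\ (z,x(t+\cdot))\in O\text{ for all }t\in\mathbb R\}.$$
These sets do not depend on $\omega$, and $\mathcal X_q$ is invariant.

Divide $Z_{K,q}$ into finitely many pieces on which the parameters, and the trajectories on $[0,q]$, differ by at most $r$. Subdivide by choosing a label $i$ at each of the times $q,q+H,\dots$ up to $L$. This gives $O(e^{\eta L})$ classes, and within each class the trajectories differ by at most $r$ on $[0,L]$. By Proposition 2.2(b), each class has diameter at most $Ce^{-\lambda L}$, which is less than $e^{-\mu L/2}$ for large $L$.

For $(z,x)\in\mathcal X_q$, record the class of $z$ and the labels of $x$ at the times $-H,-2H,\dots,-\lceil L/H\rceil H$. Elements with the same record are $L$-close. Hence $\mathcal X_q$ has growth at most $2\eta<\kappa$.

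*Step 4. Conclusion.* Take $\omega\in\mathcal V$ outside the null sets of L 3.5 for $m=1$ and all the sets $\mathcal X_q$. Let $z\in Z_K$ be a local minimizer. By Lemma 3.2, its limit orbits are ground states, so they lie in the open set $O$. By compactness, $z\in Z_{K,q}$ for some $q$, and all the limit orbits lie in $\mathcal X_q$.

Suppose that $x_z$ does not converge to a cycle. Lemma 2.3 gives distinct limit orbits $x$ and $y\in W(x)$. If $x$ has no periodic past, then $\psi\mapsto\Delta_\psi(y,x)$ is nonzero by Lemma 3.4.

If instead $x\in W(o)$ with $o$ periodic, then $o$ is a limit orbit, and one of $x,y$ differs from $o$. We may therefore assume that $x=o$. Different phases of a cycle are not asymptotic, so $y(0)$ is off the cycle. A function $\psi\ge0$ that vanishes on the cycle and is positive at $y(0)$ gives $\Delta_\psi(y,x)>0$.

Both cases contradict Lemma 3.5. Thus the conclusion holds for almost every $\omega\in\mathcal V$. Countably many such neighborhoods cover the full-measure set of Step 2. ∎

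## 4. Necessary conditions for optimality

We return to $P_1$. A strategy $(z,u)$ with trajectory $x$ is called *regular* if $\{(x(t),z):t\ge0\}$ lies in a compact subset of $\mathcal O$ and $z$ is regular in the sense of Definition 2.1.

**THEOREM 4.1.** *Assume (A1)–(A4). For almost every $(\omega,c)$, every regular locally optimal strategy $(z,u)$, with trajectory $x$ and index $k$, has the following properties.*

(a) *If $x$ has an expansion rate $\lambda>\rho$, then $x$ converges exponentially to a periodic solution of $\dot x=b(x,z)$, which has exactly $k$ Floquet exponents with positive real part. Moreover, there is a bounded arc $p$ such that*
$$-\dot p=(A^\top-\rho I)p+\nabla_xf_\omega(x,z),\tag{9}$$
$$c+\int_0^\infty e^{-\rho t}\big[\nabla_zf_\omega(x,z)+B^\top p\big]dt=0.\tag{10}$$

(b) *Whatever the expansion rate, if $x$ converges to a cycle, then no Floquet exponent of that cycle has real part in $(0,\rho)$.*

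The first lemma removes the follower's behavior outside $\mathcal O$.

**LEMMA 4.2.** *There are countably many pairs $(\tilde b,\tilde f)$, independent of $(\omega,c)$ and satisfying the global hypotheses of §2, with the following property. For each regular locally optimal strategy $(z,u)$, some pair agrees with $(b,f)$ near the closure of $\{(x(t),z):t\ge0\}$, and $z$ locally minimizes the corresponding function $\tilde J_{\omega,c}$.*

*Proof.* Let $Q$ be a finite union of open rational balls that contains this closure and satisfies $\overline Q\subset\mathcal O$. Choose $\epsilon>0$ such that the closed $4\epsilon$-neighborhood of $Q$ lies in $\mathcal O$. Multiply $b$ and $f$ by a smooth cutoff, with values in $[0,1]$, that is supported in this neighborhood and equals $1$ on the $3\epsilon$-neighborhood. Then add $\Gamma\chi$ to the cost, where $\chi\ge0$ is smooth, vanishes on $Q$, and equals $1$ outside its $\epsilon$-neighborhood.

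For $z'$ near $z$, any optimal trajectory of $P_2(z')$ coincides with the modified trajectory up to the first time $T$ at which $(x(T),z')$ is at distance $3\epsilon$ from $Q$. If $T=\infty$, the modified cost is at least the true cost.

If $T<\infty$, then $\chi=1$ for a time at least $t_*=\epsilon/\|\phi\|_\infty$ before $T$. The added term therefore contributes at least $\Gamma t_*e^{-\rho T}$. The other costs differ by at most $2C_0e^{-\rho T}/\rho$, where $C_0=\|F\|_\infty+\sum_i\|\psi_i\|_\infty$.

Take $\Gamma=2C_0/(\rho t_*)$. Then $\tilde J_{\omega,c}(z')\ge J_1(z',u')$ for every strategy with $z'$ near $z$, and equality holds at $(z,u)$. ∎

From now on we work with one such pair and drop the tildes.

**LEMMA 4.3.** *Let $E$ be a set of regular parameters whose trajectories converge to cycles. For each $z\in E$, let $M'(z)$ be a neighborhood of $z$ in $M(z)$. Then countably many of the sets $M'(z)$ cover $E$.*

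*Proof.* Fix an integer $q$. Consider the pairs $(z,S)\in E\times[1/q,q]$ such that $|x_z(t)-o(t)|\le qe^{-t/q}$ on $[0,\infty)$ for some $S$-periodic orbit $o$. If $(z_j,S_j)\to(z,S)$ within this set, then
$$\sup_{t\ge0}|x_{z_j}(tS_j/S)-x_z(t)|\to0 .$$
Indeed, the convergence is uniform on bounded intervals, and all these functions approach $S$-periodic functions at a uniform rate.

The coordinates of §2, with $\beta(t)=tS_j/S$, now show that $z_j\in M'(z)$ for large $j$. Each pair thus has a relative neighborhood that projects into $M'(z)$. Apply Lindelöf's theorem and take the union over $q$. ∎

*Proof of Theorem 4.1.* Local minimality, regularity with a given index, the inequality $\lambda>\rho$, and convergence to a cycle are each countable unions of closed conditions, obtained by fixing the constants involved. The same is true after prescribing independent columns of $R$ or requiring a Floquet exponent with real part in $(0,\rho)$. The exceptional sets below are therefore projections of Borel sets. They are measurable, and Fubini's theorem applies.

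*Step 1. The multiplier rule.* Let $z$ be regular. For $z'\in M(z)$, with $\alpha(0)=0$,
$$J_{\omega,c}(z')=\int_0^\infty e^{-\rho\alpha}f_\omega(x_z+w,z')\,\dot\alpha\,dt+\langle c,z'\rangle .$$
By Proposition 2.2(c), this is a $C^2$ function on $M(z)$ near $z$, because the derivatives of the integrand are dominated by $C(1+t)^2e^{-\rho t/2}$. Also, $|x_{z'}(t)-x_z(t)|\le C(1+t)|z'-z|$ on $M(z)$.

For $\zeta\in\ker R$, the solution of $\dot\xi=A\xi+B\zeta$, $\xi(0)=0$, therefore grows at most linearly. At a local minimizer, dominated convergence gives
$$\langle c,\zeta\rangle+\int_0^\infty e^{-\rho t}\big[\langle\nabla_xf_\omega,\xi\rangle+\langle\nabla_zf_\omega,\zeta\rangle\big]dt=0.\tag{11}$$

If $\lambda>\rho$, a bounded solution of (9) is
$$
\begin{aligned}
p(t)={}&\int_t^\infty e^{-\rho(s-t)}\big[Y(s,t)(I-P^u(t))\big]^\top\nabla_xf_\omega(x_z(s),z)\,ds\\
&-\int_0^te^{-\rho(s-t)}\big[Y(s,t)P^u(t)\big]^\top\nabla_xf_\omega(x_z(s),z)\,ds .
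\end{aligned}
$$
Integrating the derivative of $e^{-\rho t}\langle p,\xi\rangle$ and using (11) shows that the left side of (10) is orthogonal to $\ker R$. It thus equals $R^\top\eta$ for some $\eta$. Subtracting from $p$ the bounded homogeneous solution $e^{\rho t}[Y(0,t)P^u(t)]^\top\eta$ gives (10).

*Step 2. Convergence to a cycle.* If $k=0$, then $W(x)=\{x\}$ for every limit orbit, and Lemma 2.3 applies. If $k=n$, use Theorem 3.1.

Let $0<k<n$. Fix one of the finitely many coordinate splittings $z=(z^1,z^2)\in\mathbb R^k\times\mathbb R^{n-k}$, and split $c$ accordingly. Call $z$ *exceptional* if it is a regular local minimizer of index $k$ and expansion rate greater than $\rho$, the columns of $R$ belonging to $z^1$ are independent, and $x_z$ does not converge to a cycle.

Apply Theorem 3.1 with $z^2$ frozen, and then use Fubini's theorem. For almost every $\omega$, the set
$$E_\omega=\{z^2:\ (z^1,z^2)\text{ is exceptional for some }z^1\text{ and some }c\}$$
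is Lebesgue null. Fix such an $\omega$ and any $c^1$, and write $J_c=J_{\omega,c}$. We transfer this conclusion from $z^2$ to $c^2$ by the contact-set argument familiar from Aleksandrov's maximum principle.

At an exceptional $z$, the manifold $M(z)$ has a parametrization $\gamma(h)=(\gamma^1(h),z^2+h)$ with $\gamma(0)=z$. By Step 1, there is an integer $q$ such that $z$ minimizes $J_c$ on the ball of radius $2/q$ about $z$ and
$$|\gamma(h)-z|\le q|h|,\qquad J_c(\gamma(h))\le J_c(z)+q|h|^2\qquad(|h|\le q^{-2}).$$
Let $(z,c)$ and $(\bar z,\bar c)$ be two such pairs with the same $q$ and $c^1$, and with $|z-\bar z|\le q^{-2}/2$. Put $e=\bar z^2-z^2$. For $|h|\le q^{-2}/2$, using $J_c(z)\le J_c(\bar z)$, we get
$$J_{\bar c}(\bar z)\le J_{\bar c}(\gamma(e+h))\le J_{\bar c}(\bar z)+q|e+h|^2+\langle\bar c^2-c^2,h\rangle .$$
Choose $h$ opposite to $\bar c^2-c^2$, with $|h|=|e|$, or let $h\to0$ if $e=0$. This gives
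$$|\bar c^2-c^2|\le4q|\bar z^2-z^2| .$$
The values $c^2$ that admit an exceptional point thus lie in countably many Lipschitz images of subsets of $E_\omega$, and so form a null set.

The limiting cycle is a limit orbit and inherits the index $k$. This completes the proof of (a).

*Step 3. The converse.* Fix $\omega$. Let $z$ be regular, and let $x_z$ converge to a cycle having an exponent with real part in $(0,\rho)$. Then the number $k'$ of exponents with real part at least $\rho$ is less than $k$. By Lemma 4.3, it suffices to find a neighborhood $M'(z)$ in $M(z)$ that contains a local minimizer of $J_{\omega,c}$ only for a null set of $c$.

Choose $0<\nu<\nu_1<\rho_1<\rho$, with $\nu$ greater than all the real parts that are less than $\rho$. The matrix $A(t)$ is asymptotically periodic. By the roughness theorem [8], $\dot\xi=(A-\nu I)\xi$ has an exponential dichotomy on $[0,\infty)$ whose unstable projection $\Pi$ at time $0$ has rank $k'$. Its kernel contains $\ker P^u(0)$, so $\Pi=\Pi P^u(0)$, and $\Pi R$ has rank $k'$.

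For $z'\in M(z)$ with time change $\alpha$, define
$$\mathcal L_{z'}(\xi,\zeta)=\dot\xi-\dot\alpha\,(b_x\xi+b_z\zeta),$$
where the derivatives are evaluated at $(x_{z'}(\alpha(t)),z')$. The domain consists of pairs with $\zeta\in\mathbb R^n$, $\xi(0)=0$, and $\xi,\dot\xi\in e^{\nu t}L^\infty$. The target space is $e^{\nu t}L^\infty$.

For given $\zeta$, the equation $\mathcal L_z(\xi,\zeta)=g$ is solvable exactly when
$$\Pi R\zeta+\int_0^\infty\Pi Y(0,t)g(t)\,dt=0.$$
Hence $\mathcal L_z$ is onto and has a kernel of dimension $n-k'$. The operator $\mathcal L_{z'}$ depends on $z'$ in a $C^1$ manner. On a neighborhood $M'(z)$ it is therefore onto, and its kernels form a $C^1$ bundle of that dimension. We may also assume that $\rho\dot\alpha\ge\rho_1$ there.

Suppose that $z'\in M'(z)$ is a local minimizer, and let $(\xi,\zeta)\in\ker\mathcal L_{z'}$. For small $\varepsilon\ne0$, define $T$ by $e^{-\nu_1T}=|\varepsilon|$. The difference $X(t)=x_{z'+\theta}(\alpha(t))-x_{z'}(\alpha(t))$ satisfies an equation $\mathcal L_{z'}(X,\theta)=\mathcal N(X,\theta)$, with $\mathcal N$ vanishing to second order.

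Replace $\mathcal N$ by $1_{[0,T]}\mathcal N$. On a ball of radius $O(|\varepsilon|)$ in the weighted norm, its Lipschitz constant is $O(|\varepsilon|e^{\nu T})=o(1)$. Using a bounded right inverse of $\mathcal L_{z'}$, the contraction principle gives a solution
$$(X,\theta)=\varepsilon(\xi,\zeta)+o(\varepsilon).$$
On $[0,T]$, this $X$ is the true difference of trajectories. The costs after $T$ are $O(e^{-\rho_1T})=o(\varepsilon)$. Expanding $J_{\omega,c}(z'+\theta)$ and using both signs of $\varepsilon$, we obtain
$$\langle c,\zeta\rangle+\int_0^\infty e^{-\rho\alpha}\big[\langle\nabla_xf_\omega,\xi\rangle+\langle\nabla_zf_\omega,\zeta\rangle\big]\dot\alpha\,dt=0 .$$

On the kernel, $\zeta$ determines $\xi$. These are therefore $n-k'$ independent linear equations for $c$, with coefficients of class $C^1$ in $z'$. As $z'$ ranges over $M'(z)$, their solutions lie in the $C^1$ image of a manifold of dimension $(n-k)+k'<n$. This image is null, which proves (b). ∎

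*Remark 4.1.* Step 1 shows that (9)–(10) impose only $n-k$ conditions. When $n=k$, they are satisfied by every regular strategy with $\lambda>\rho$, optimal or not. By Lemma 4.3, convergence to a cycle confines $z$ to countably many manifolds of codimension $k$. The turnpike property thus provides the $k$ equations that the multiplier rule lacks.

## 5. Convex followers and an example

Theorem 4.1 does not involve $\delta$ explicitly. For convex followers, $\delta$ enters through a bound on the expansion rate, of a kind known in growth theory [16].

Fix a regular strategy. Let $V$ be the follower's value as a function of the initial state, and let
$$H(x,\pi)=\min_{u\in U}\{G(x,z,u)+\langle\pi,\phi(x,z,u)\rangle\}.$$
Suppose that, near the closure of the trajectory, $V$ is $C^3$ with positive definite Hessian $S$. Suppose also that $H$ is $C^2$ near the graph of $\nabla V$, with $H_{xx}\ge0$. Then $b=H_\pi(x,\nabla V)$. Differentiating $\delta V=H(x,\nabla V)$ twice shows that every solution of $\dot\xi=A\xi$ satisfies
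$$\frac d{dt}\langle\xi,S\xi\rangle=\langle\xi,(\delta S-H_{xx}+SH_{\pi\pi}S)\xi\rangle\le\delta\langle\xi,S\xi\rangle .$$
All expansion rates are thus at most $\delta/2$ when $k\ge1$. By Theorem 4.1(b), for almost every $(\omega,c)$, a regular local optimum of this kind can approach an unstable cycle only if $\rho\le\delta/2$.

*Example.* We construct a problem in which every tax is regular and almost every tax produces chaos.

Let $T$ be the automorphism of the torus $\mathbb T^{2k}$ given by $k$ copies of $\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Let $v_1,\dots,v_k$ be independent eigenvectors for the eigenvalue $e^{\lambda_0}=(3+\sqrt5)/2$, and let $E^s$ be the stable eigenspace. Form the manifold
$$\Sigma=(\mathbb T^{2k}\times\mathbb R)\big/\big((\theta,s+1)\sim(T\theta,s)\big).$$
The fields $\partial_s$ and $e^{-\lambda_0s}v_i$, together with their stable counterparts, form a global frame on $\Sigma$. Hence $\Sigma$ embeds in some $\mathbb R^d$ with a tubular neighborhood $\Sigma\times\{|y|<2\}$.

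Choose a nonzero smooth function $\chi\ge0$ supported in $(e^{-1},1)$, and consider
$$\dot\theta=\chi(|y|)\,e^{-\lambda_0s}\sum_{i=1}^ku_iv_i,\qquad\dot s=1,\qquad\dot y=-y .$$
The initial state has $\theta=0$, $s=0$, and $|y|=1$. Cut off the dynamics outside $|y|\le3/2$. The follower pays a quadratic cost of effort and unit taxes:
$$G=\tfrac12|u|^2+\langle z,u\rangle,\qquad U=[-1,1]^k,\qquad Z=(-1,1)^k .$$
His unique optimal control is $u=-z$. For $t\ge1$, in the covering coordinates,
$$\theta(t)=-\gamma\sum_iz_iv_i,\qquad\gamma=\int_0^1\chi(e^{-t})e^{-\lambda_0t}dt>0 .$$

Every trajectory is hyperbolic with index $k$ and expansion rate $\lambda_0$. The matrix $R=Y(0,1)P^u(1)\,\partial_zx_z(1)$ has rank $k$, so every strategy is regular. The trajectory converges to a cycle exactly when $\gamma\sum z_iv_i\in\mathbb Q^{2k}+E^s$, which defines a countable dense set $Z_0\subset Z$. By ergodicity of $T$ and Fubini's theorem along the stable leaves, the trajectory has all of $\Sigma$ as its limit set for almost every $z$.

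Let $F=F_0(x)+\Gamma|z|^2$, where $F_0$ is any bounded smooth function. The leader's cost extends continuously to $\overline Z$. If $\Gamma$ is large, its minimum is attained in $Z$ for all $\omega$ and all $|c|\le1$, so $P_1$ has a solution. For almost every such $(\omega,c)$, Theorem 4.1 gives the following alternative:

- If $\rho<\lambda_0$, every locally optimal tax belongs to the countable set $Z_0$.
- If $\rho>\lambda_0$, no locally optimal tax belongs to $Z_0$.

Finally, freeze $z_k$ at a value that is not the last coordinate of any point of $Z_0$. No choice of the remaining $k-1$ taxes then leads to a cycle. Thus neither the rate condition nor the rank condition can be omitted from Theorem 4.1(a).
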